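# ZO-TREX: The Optimal $T^{-4/7}$ Rate for Index-Free Decentralized Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

ZO-COSMO uses two function values per node and $q$ scalars per link in each round. Its bound on the squared gradient norm has a stochastic term of order $T^{-1/2}$ and a network term of order $T^{-1}$. We improve both exponents without strengthening its hypotheses or enlarging its per-round budget. On $N$ nodes with diameter $D$, our method ZO-TREX attains $O((NT)^{-4/7}+((1+D)/T)^{4/3})$ and needs no bound on the local gradients. The gain comes from the remainder condition that ZO-COSMO imposes along sparse directions. This condition does not make the Hessian Lipschitz, but it keeps the gradient locally close to a quadratic map. A lower bound for all randomized protocols shows that $(NT)^{-4/7}$ is the minimax rate in every fixed dimension $d\ge801$. If the remainder condition holds in all directions, the leading terms match in every parameter. The term $(D/T)^{4/3}$ is also necessary on rings and grids, already in logarithmic dimension.

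## 1 Introduction

Agents on a connected graph seek a stationary point of

$$F(x)=\frac1N\sum_{i=1}^NF_i(x),\qquad F_i(x)=\mathbb E_\xi f_i(x;\xi),\qquad x\in\mathbb R^d .$$

In one round, each agent evaluates a fresh sample at two points and sends $q$ scalars to each neighbor. The main convergence theorem of Zhang, Liu, Zhang and Xie [1, Theorem 4] states that their index-free method ZO-COSMO satisfies, for large $T$,

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\bar x_t)\|^2=O\!\left(\frac{\Delta}{\sqrt T}+\frac{d\sigma^2}{N\sqrt T}+\frac1T+\frac{d^2(G^2+\sigma^2)}{q(1-\rho^2)^2T}\right).\tag{1}$$

Here $\bar x_t$ is the network average, $\Delta$ the initial gap, $\sigma^2$ the gradient variance, $G$ a local gradient bound, and $1-\rho$ the spectral gap.

One hypothesis of (1) is a cubic bound on the central-difference remainder along $q$-sparse sign vectors. In [1] it serves only to control finite-difference error. This suggests the question:

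> ***What is the best rate that these hypotheses and this per-round budget permit?***

The answer is $T^{-4/7}$. The remainder bound allows gradient estimates to be transported along the trajectory, so their noise can be averaged over many steps.

### 1.1 Contributions

- **Regularity from sparse directions.** For every $q$, the remainder condition yields local quadratic approximations of $\nabla F$, with a constant polynomial in $d$ (Proposition 2).
- **Faster convergence.** The exponents $1/2$ and $1$ become $4/7$ and $4/3$, and the dependence on $G$, $\rho$ and $q$ disappears (Theorem 1).
- **Optimality in fixed dimension.** Every protocol needs $\Omega(d\sigma^2\Delta\sqrt{L_3}/(N\epsilon^{7/2}))$ rounds, where $L_3$ is the remainder constant. This holds for fixed $d\ge801$ as $\epsilon\to0$, even with affine noise and unlimited communication (Theorem 2).

## 2 Related Work

**Decentralized zeroth-order optimization.** Yi et al. [2] obtain the rate $\sqrt{d/(NT)}$. Wang et al. [3] extend it to compressed messages and heterogeneous data. These results, which assume less smoothness, have the same exponent as (1). We aggregate by pipelining on a spanning tree, a standard device used by Tyurin [4] for first-order methods under bandwidth limits.

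**Higher-order smoothness.** With a Lipschitz Hessian, $\tilde O(\epsilon^{-7/2})$ stochastic gradients suffice [5, 6]. Balasubramanian and Ghadimi [7] give a single-machine zeroth-order cubic Newton method with leading cost $\tilde O(d\epsilon^{-7/2})$. The hypotheses of [1] do not imply a Lipschitz Hessian, so these theorems do not cover them. Our algorithm borrows normalized descent with extrapolated momentum from Cutkosky and Mehta [6], multiple extrapolation points from He [8], and infrequent model updates from Doikov et al. [9]. That directional smoothness controls mixed smoothness in Besov classes is classical [10]. Proposition 2 is a quantitative version.

**Lower bounds.** The exponents $\epsilon^{-3/2}$ for exact oracles and $\epsilon^{-7/2}$ for one-point stochastic gradients are known in high dimension [11, 12]. The latter does not require the samples to obey a remainder bound. Zeroth-order bounds of order $d\epsilon^{-4}$ were proved on balls [13] and on the whole space [14], with dimension growing as $\epsilon\to0$ and no third-order constraint. Like [14], we add information costs over stages.

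Our objective follows the hidden-path tradition [15, 16]. A recent fixed-dimension lower bound [17] treats exact oracles and Lipschitz or Hölder gradients; our proof does not use it. Splitting a chain between distant nodes is standard [18], and conditioning on a noisy copy of a hidden vector is an idea from [19].

## 3 Algorithm

Let $\mathcal U_q$ be the set of vectors in $\{0,\pm1\}^d$ with exactly $q$ nonzero entries. Cover $[d]$ by $\lceil d/q\rceil$ sets of size $q$, using each coordinate at most twice. On each set, place the columns of the first $q$ rows of a Sylvester–Hadamard matrix of order in $[q,2q)$. Normalizing gives unit vectors $u_1,\dots,u_{d'}$ with

$$\sqrt q\,u_j\in\mathcal U_q,\qquad d'\le4d,\qquad I\preceq\Sigma:=\sum_ju_ju_j^\top\preceq4I.\tag{2}$$

The routine $\mathsf{Grad}(x)$ estimates $\nabla F$ at a point known to all nodes. For each $j$, node $i$ averages $b$ independent quotients

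$$\frac{f_i(x+\mu\sqrt q\,u_j;\xi)-f_i(x-\mu\sqrt q\,u_j;\xi)}{2\mu\sqrt q}$$

to obtain $\delta_{ij}$. The vectors $\Sigma^{-1}\sum_j\delta_{ij}u_j$ are summed along a public breadth-first tree, and their mean is broadcast. Coordinates travel in a fixed order, so no indices are sent.

Given a tolerance $\alpha$ and the constant $M$ of Proposition 2, choose $\mu$ with $L_3\mu^2q\sqrt d\le\alpha$ and set

$$\ell=\sqrt{\alpha/M},\quad\gamma=d^{-3/2},\quad r=\gamma\ell,\quad h=d^2r,$$

$$b=1+\Big\lfloor\frac{\gamma\sigma^2}{N\alpha^2}\Big\rfloor,\quad n=\Big\lceil\frac{\Delta}{\alpha r}\Big\rceil,\quad S=\Big\lceil\frac{Lr}{\alpha}\Big\rceil .$$

The weights that recover a quadratic at $\gamma$ from its values at $0,1,2$ are

$$\omega_0=(1-\gamma)(1-\gamma/2),\qquad\omega_1=\gamma(2-\gamma),\qquad\omega_2=-\gamma(1-\gamma)/2 .$$

**Algorithm 1: ZO-TREX (tree-averaged extrapolation)**

1. Set $x_0=0$. Let $g_0$ be the mean of $\lceil1/\gamma\rceil$ calls to $\mathsf{Grad}(x_0)$.
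2. For $k=0,\dots,n-1$:
   - If $d^2$ divides $k$, call $\mathsf{Grad}$ at $x_k$, at all $x_k\pm he_j$, and at all $x_k+h(e_j+e_l)$ with $j<l$. Let $P$ be the quadratic map interpolating the answers.
   - Starting from $x_{k,0}=x_k$, for $s=0,\dots,S-1$ compute
   $$v_{k,s}=g_k+P(x_{k,s})-P(x_k),\qquad x_{k,s+1}=x_{k,s}-\frac rS\frac{v_{k,s}}{\|v_{k,s}\|}\quad(0/0=0).$$
   - Put $x_{k+1}=x_{k,S}$, $y=(x_{k+1}-x_k)/\gamma$, and
   $$g_{k+1}=\omega_0g_k+\omega_1\mathsf{Grad}(x_k+y)+\omega_2\mathsf{Grad}(x_k+2y).$$
3. Using public coins, draw two independent uniform pairs $(k,s)$. Output the point $\hat x=x_{k,s}$ with the smaller $\|v_{k,s}\|$.

All nodes hold the same iterates. Only $\mathsf{Grad}$ uses queries or messages.

## 4 Theoretical Analysis

### 4.1 Notation

Vector norms are Euclidean, and derivatives carry operator norms. A quadratic map is a polynomial map of degree at most two. We write $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. The letters $C,c$ denote positive universal constants that may change between occurrences.

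### 4.2 Assumptions

**Assumption 1.** Every $F_i$ has an $L$-Lipschitz gradient, and $F(0)-\inf F\le\Delta$.

**Assumption 2.** The graph is public, undirected and connected, with diameter $D$.

**Assumption 3.** Samples are independent across nodes and rounds. For all $x$, $\nabla f_i(x;\xi)$ has mean $\nabla F_i(x)$ and variance at most $\sigma^2$.

**Assumption 4.** There are arbitrarily small radii $\mu>0$ such that, for all $i,x,\xi$ and $u\in\mathcal U_q$,

$$|f_i(x+\mu u;\xi)-f_i(x-\mu u;\xi)-2\mu\nabla f_i(x;\xi)^\top u|\le\tfrac{L_3}3\mu^3\|u\|^3 .$$

These are the hypotheses of (1) without the gradient bound $G$. Arbitrarily small radii are needed in [1] too, since its radius tends to zero as $T$ grows. Algorithm 1 uses one such radius. We call Assumption 4 *isotropic* when it holds for all $u\in\mathbb R^d$.

### 4.3 Communication Accounting

**Definition 1.** In a round, each node chooses two points, observes their values under one fresh sample, and sends at most $q$ scalars to each neighbor. Public and private coins and local computation are free. As in [1], arithmetic is exact.

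**Proposition 1.** A call to $\mathsf{Grad}(x)$ takes $O(db+D)$ rounds and returns $\nabla F(x)+\zeta+\beta$. Conditionally on the past, $\mathbb E\zeta=0$, $\mathbb E\|\zeta\|^2\le4\alpha^2/\gamma$, and $\|\beta\|\le\alpha$.

*Proof.* See Appendix A.2.

### 4.4 Local Quadratic Models

For $d\ge2$, the nonzero cubic $\Gamma(x)=x_1(\|x\|^2-qx_1^2)$ vanishes on $\mathcal U_q$. Thus $\Gamma(x)\log\|x\|$, smoothly cut off away from the origin, has bounded third derivatives along $\mathcal U_q$. Its Hessian is bounded but not Lipschitz. The following weaker property always holds.

**Proposition 2.** Under Assumptions 1, 3 and 4, put $M=Cd^{3/2}L_3$. On every ball of radius $s$ there is a quadratic map $p$ such that $\nabla F-p$ vanishes at the center and is $Ms$-Lipschitz. In the isotropic case one may take $M=CL_3$.

*Proof.* See Appendix A.3.

### 4.5 Convergence Bound

**Theorem 1.** Suppose Assumptions 1–4 hold and $0<\epsilon^3\le\Delta^2M/d$. With $\alpha=c\epsilon$, Algorithm 1 achieves $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$ in

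$$O\!\left(\frac{\Delta\sqrt M}{\epsilon^{3/2}}\left[\frac{d\sigma^2}{N\epsilon^2}+d^{3/2}(d+D)\right]\right)\tag{3}$$

rounds. Consequently, for every sufficiently large horizon $T$,

$$\mathbb E\|\nabla F(\hat x)\|^2\le C\left(\frac{d\sigma^2\Delta\sqrt M}{NT}\right)^{4/7}+C\left(\frac{d^{3/2}(d+D)\Delta\sqrt M}{T}\right)^{4/3}.\tag{4}$$

*Proof.* See Appendix A.4.

**Remark 1.** The left side of (1) is the error at a uniformly chosen iterate. To obtain a time average here, restart with doubling horizons and use the latest output as each node's state. The time average is then $O(T^{-4/7})$. The stochastic term of (3) is below the usual $d\sigma^2L\Delta/(N\epsilon^4)$ once $\epsilon\lesssim L^2/M$.

### 4.6 Lower Bounds

Let $D_\circ$ be the largest distance between two sets of at least $N/4$ nodes each. On rings, square grids and complete graphs, $D_\circ\asymp D$.

**Theorem 2.** For all positive $L,L_3,\Delta,G$ there is $\epsilon_0>0$ with the following property. Let $d\ge801$ and $\epsilon\le\epsilon_0$. Suppose a $T$-round protocol, with messages of any size, achieves $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$ on every instance that satisfies Assumptions 1–3, $\|\nabla F_i\|\le G$, and Assumption 4 for all directions and radii. Then:

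(a) $T\ge c\,d\sigma^2\Delta\sqrt{L_3}/(N\epsilon^{7/2})$.

(b) If also $d\ge C\log(2NT)$, then $T\ge c\,D_\circ\Delta\sqrt{L_3}/\epsilon^{3/2}$, even when $\sigma=0$.

*Proof.* See Appendices A.5–A.7.

Combining (4) with part (a) gives the minimax rate.

**Corollary 1.** Fix $d\ge801$, $q$, the graph, and positive $L,L_3,\Delta,\sigma$. Let $\mathcal R(T)$ be the minimax value of $\mathbb E\|\nabla F(\hat x)\|^2$ under Assumptions 1–4, with or without a gradient bound $G>0$. For all large $T$,

$$c\left(\frac{d\sigma^2\Delta\sqrt{L_3}}{NT}\right)^{4/7}\le\mathcal R(T)\le C\,d^{3/7}\left(\frac{d\sigma^2\Delta\sqrt{L_3}}{NT}\right)^{4/7}.$$

In the isotropic case, the factor $d^{3/7}$ can be deleted.

## 5 Conclusion

Under the hypotheses of ZO-COSMO, the optimal stochastic rate is $(NT)^{-4/7}$ in every fixed dimension $d\ge801$. Two dimension factors remain open: $d^{3/7}$ in the leading term under the sparse condition, and a polynomial in the network term. ZO-TREX replaces masked gossip by tree aggregation and stores a model with $O(d^3)$ coefficients. We report no experiments and make no claim about its practicality at language-model scale.

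## Appendix A: Proofs

### A.1 Proof Structure

Sections A.2–A.4 show that every $v_{k,s}$ approximates the gradient to $O(\alpha)$.

Sections A.5–A.7 prove the lower bounds and have their own notation. The hard objective decreases along a "time" coordinate inside a thin random tube and increases along it elsewhere. Nested terraces, called rooms, surround the tube and keep third derivatives bounded. A room is wide in the directions in which the tube will next move, so it does not reveal that move. It is narrow in the directions of the preceding move, so it is hard to find prematurely.

### A.2 Proof of Proposition 1

The queries take $d'b\le4db$ rounds. Pipelining the $d$ coordinates up and down a tree of depth at most $D$ takes at most $2(d+D)$ rounds.

Each quotient differs from $\langle\nabla f_i(x;\xi),u_j\rangle$ by at most $L_3\mu^2q/6$. The matrix with columns $\Sigma^{-1}u_j$ has norm $\|\Sigma^{-1/2}\|\le1$. These remainders therefore contribute a vector $\beta$ with $\|\beta\|\le\sqrt{d'}L_3\mu^2q/6\le\alpha$.

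The remaining error is a sum of independent centered terms. By (2),

$$\mathbb E\|\zeta\|^2\le\frac1{N^2b}\sum_{i,j}\mathbb E\langle\nabla f_i(x;\xi)-\nabla F_i(x),u_j\rangle^2\le\frac{4\sigma^2}{Nb}\le\frac{4\alpha^2}\gamma.\qquad\square$$

### A.3 Proof of Proposition 2

By averaging, Assumption 4 holds for $F$ and its mollifications. Letting $\mu\to0$ bounds the third derivative of each mollification along $u_j$ by $L_3$. Hence the restriction of $F$ to any line parallel to $u_j$ has an $L_3$-Lipschitz second derivative. In the isotropic case, polarization makes the Hessian $CL_3$-Lipschitz, and we take the first-order Taylor polynomial of $\nabla F$.

In general, consider the signed measure on $\mathbb R$

$$\nu_s=\Big(1+\frac1{d'}\Big)\mathcal N(0,s^2)-\frac1{d'}\mathcal N\big(0,(d'+1)s^2\big).$$

It has mass one and vanishing first and second moments. Its total variation is at most $1+2/d'$, and its third absolute moment is at most $Cs^3\sqrt{d'}$.

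Put $Q_{j,s}g(x)=\int g(x+tu_j)\,\nu_s(dt)$ and $Q_s=\prod_jQ_{j,s}$. These convolutions commute, and they apply to $F$ because it grows at most quadratically. Taylor's formula gives $\|Q_{j,s}F-F\|_\infty\le CL_3s^3\sqrt{d'}$. Telescoping the product and using $(1+2/d')^{d'}\le e^2$ gives

$$\|Q_sF-F\|_\infty\le M_0s^3,\qquad M_0=Cd^{3/2}L_3 .$$

The kernel of $Q_s$ is a signed mixture of Gaussians, with total absolute weight at most $e^2$. By (2), each has covariance at least $s^2I$. Factor out $\mathcal N(0,s^2I)$, differentiate its density along a unit vector, and polarize. This shows $\|\nabla^kQ_sg\|_\infty\le Cs^{-k}\|g\|_\infty$ for $k\le4$. Since

$$Q_sF-Q_{2s}F=Q_s(F-Q_{2s}F)-Q_{2s}(F-Q_sF),$$

we obtain $\|\nabla^k(Q_sF-Q_{2s}F)\|_\infty\le CM_0s^{3-k}$.

Sum this over dyadic scales below $s$ for $k=2$, and above $s$ for $k=4$. The boundary term in the second sum vanishes because $\|\nabla^4Q_{s'}F\|_\infty\le CL/s'^2$. Thus

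$$\|\nabla^2(F-Q_sF)\|_\infty\le CM_0s,\qquad\|\nabla^4Q_sF\|_\infty\le CM_0/s .$$

Let $p$ be the second-order Taylor polynomial of $\nabla Q_sF$ at the center, with its constant term adjusted to match $\nabla F$. On the ball, the Jacobian of $\nabla F-p$ has norm at most $CM_0s$. $\square$

### A.4 Proof of Theorem 1

**Momentum error.** We have $\|x_{k+1}-x_k\|\le r$, so $\|y\|\le\ell$. Apply Proposition 2 to the ball of radius $2\ell$ about $x_k$. The weights $\omega_i$ are exact on $p$, so

$$\Big\|\sum_{i=0}^2\omega_i\nabla F(x_k+iy)-\nabla F(x_{k+1})\Big\|\le2M\ell^2(\omega_1+2|\omega_2|+\gamma)\le8\gamma\alpha .$$

For $E_k=g_k-\nabla F(x_k)$, Proposition 1 gives

$$E_{k+1}=\omega_0E_k+\omega_1\zeta_k+\omega_2\zeta_k'+\beta_k,\qquad\|\beta_k\|\le11\gamma\alpha,$$

where the noise terms are martingale differences. Unroll the recursion using $0\le\omega_0\le1-\gamma$. The $\beta_k$ contribute at most $11\alpha$. By orthogonality, the noise has second moment at most $\gamma^{-1}(\omega_1^2+\omega_2^2)\cdot4\alpha^2/\gamma\le17\alpha^2$. Since $\|E_0\|_{L^2}\le3\alpha$, every $\|E_k\|_{L^2}\le19\alpha$.

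**Model error.** Suppose $P$ is built at $\bar x$, and take $p$ from Proposition 2 on the ball of radius $2h$ about $\bar x$. Since $Mh^2=d\alpha$, at each interpolation point

$$\|P-p\|_{L^2}\le4d\alpha+\alpha+2d^{3/4}\alpha\le7d\alpha .$$

Write $R(u)=(P-p)(\bar x+hu)=R(0)+\sum_ja_ju_j+\sum_{j\le l}a_{jl}u_ju_l$, where $u_j$ now denotes a coordinate. The coefficients are

$$a_j=\frac{R(e_j)-R(-e_j)}2,\qquad a_{jj}=\frac{R(e_j)+R(-e_j)}2-R(0),$$

$$a_{jl}=R(e_j+e_l)-R(e_j)-R(e_l)+R(0)\quad(j<l).$$

There are $O(d^2)$ of them, each with $L^2$ norm $O(d\alpha)$. On the unit ball, the Lipschitz constant of $R$ is at most $C$ times the square root of their sum of squares. Hence the Lipschitz constant $\Lambda$ of $P-\nabla F$ on the ball of radius $h$ about $\bar x$ satisfies

$$\|\Lambda\|_{L^2}\le Cd^2\alpha/h+2Mh\le C\alpha/r .$$

The model is used over a path of length at most $d^2r=h$. Therefore $E_{k,s}=v_{k,s}-\nabla F(x_{k,s})$ obeys $\|E_{k,s}\|\le\|E_k\|+\Lambda r$, and $\|E_{k,s}\|_{L^2}\le C\alpha$.

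**Descent.** Put $\eta=r/S\le\alpha/L$. Smoothness gives

$$F(x_{k,s+1})\le F(x_{k,s})-\eta\|v_{k,s}\|+\eta\|E_{k,s}\|+\eta\alpha/2 .$$

Summing and using $nr\ge\Delta/\alpha$ yields, on every run,

$$\bar v:=\frac1{nS}\sum_{k,s}\|v_{k,s}\|\le\frac32\alpha+\frac1{nS}\sum_{k,s}\|E_{k,s}\| .$$

So $\|\bar v\|_{L^2}\le C\alpha$. The square of the smaller sampled norm is at most the product of the two sampled norms, whose conditional mean is $\bar v^2$. The selected squared error is at most the sum of the two sampled squared errors. Consequently $\|\nabla F(\hat x)\|_{L^2}\le C\alpha\le\epsilon$.

**Cost.** The restriction on $\epsilon$ gives $n\ge d^2$, so there are $O(n)$ calls to $\mathsf{Grad}$. Each takes $O(d+D+d\gamma\sigma^2/(N\epsilon^2))$ rounds, and $n=O(\Delta\sqrt M/(\gamma\epsilon^{3/2}))$. This proves (3), and solving for $\epsilon$ gives (4). $\square$

### A.5 The Hard Objective

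We may assume $d=2m+1$ with $m\ge400$; for even $d$, the objective and the noise ignore one coordinate. Write $x=(t,w)$ and $w=(w^0,w^1)\in\mathbb R^m\times\mathbb R^m$. We call $t$ the *time* and $w^0,w^1$ the *registers*.

Fix a smooth $\theta$ that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and has $\theta'>0$ in between. Put

$$\Phi(u)=\int_{-\infty}^u\theta,\qquad\psi(u)=1-\theta\Big(\frac{u-1}3\Big),\qquad\phi(u)=u-\Phi(u-1).$$

Then $\min(u,1)\le\phi(u)\le\min(u,2)$. Fix a sufficiently large universal integer $h_0$, on which $C,c$ may depend, and set

$$h_j=h_0^{2^j},\qquad r_j=h_j^{3/4},\qquad R_j=h_j^{7/8},\qquad s_j=h_j^{15/16}.$$

Successive ratios in $r_0,R_0,s_0,h_0,r_1,\dots$ exceed any prescribed constant when $h_0$ is large.

**The path.** For each $j\ge0$ and each positive multiple $a$ of $h_j$, independently draw a *secret* $v_{j,a}$, uniform on the sphere of radius $R_j$ in $\mathbb R^m$. Let $V_X$ collect the secrets with $a\le X$.

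The curve $\pi_j(t)\in\mathbb R^{2m}$ starts at zero and moves only during the intervals $[a-2s_j,a-s_j]$. During such an interval, register $(a/h_j)\bmod2$ is interpolated from its previous value to $v_{j,a}$ with weight $\theta((t-a+2s_j)/s_j)$. Set $\pi=\sum_j\pi_j$, a locally finite sum. For $k\le3$, the $k$-th derivative of $\pi_j$ is at most $CR_js_j^{-k}$. Since $\pi_j(t)=0$ for $t<h_j/2$, we also have $\|\pi(t)\|\le t/100$ for $t\ge0$.

**Rooms.** Each positive multiple $a$ of $h_0$ indexes a room. Its *level* $j=j(a)$ is the largest $j$ with $h_j\mid a$, and its *age* is $t-a$. Its center is

$$c_a(t)=\sum_{i\le j}\pi_i(a)+\sum_{i>j}\pi_i(t).$$

Register $(a/h_j)\bmod2$ is *narrow* and the other is *wide*. Their radii are

$$\varrho_a^{\rm nar}=r_j\,\phi\Big(\frac{t-a}{r_j}\Big),\qquad\varrho_a^{\rm wide}=\varrho_a^{\rm nar}+10R_j\,\theta\Big(\frac{t-a}{R_j}-1\Big).$$

Let $\chi_a=0$ for $t\le a$. For $t>a$, let $\chi_a=\delta_ab_a$, where

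$$b_a=\prod_{\iota=0,1}\psi\Big(\frac{\|w^\iota-c_a^\iota\|^2}{(\varrho_a^\iota)^2}\Big),\qquad\delta_a=1-\theta\Big(\frac{8(t-a-h_j)}{r_j}-1\Big).$$

The room is *open* for $a<t\le a+h_j+r_j/4$. A point lies *in* an open room if it is in the closed support of $b_a$. The set $\{b_a=1\}$ is the room's *floor*. At most two rooms of each level are open at once.

**Lemma 1.** In each register, an open room satisfies $\|\pi^\iota-c_a^\iota\|\le\varrho_a^\iota/4$. It lies in $\{\|w\|<t\}$ and in the interior of the floor of every earlier open room. From age $3$ on, the interior of its floor contains $\{\|w-\pi(t)\|\le2\}$.

*Proof.* Let $s=t-a$. We have $\pi-c_a=\sum_{i\le j}(\pi_i(t)-\pi_i(a))$. Term $i$ vanishes unless $s\ge h_i/2$, and is at most $2R_i$ in each register. The terms with $i<j$ therefore total at most $\min(s,r_j)/100$. Term $j$ affects only the wide register, after that register has fully expanded. This proves the first claim.

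Thus, in each register, the floor includes radius $\frac34\min(s,r_j)$ about $\pi(t)$, while the room is within radius $\frac94\varrho_a^{\rm wide}$ of $\pi(t)$. Since $\varrho_a^{\rm wide}\le11R_j\le t/100$, it only remains to check nesting. For a later open room $a'$ of level $j'$, it suffices that $3\varrho_{a'}^{\rm wide}<\min(s,r_j)$.

If $j'<j$, then $\min(s,r_j)\ge h_{j'}>33R_{j'}$. If $j'\ge j$, then $a'=a+h_j$. Both its radii then equal its age, which is at most $r_j/4$, while $s\ge r_j$. $\square$

**The objective.** For a multiple $X\ge0$ of $h_0$, define

$$A=\sum_{a\le X}a\chi_a\prod_{a<a'\le X}(1-\chi_{a'}),\qquad J=t+2\Phi(\|w\|-t)-2A,$$

$$\chi=\big(1-\theta(t-X-h_0+s_0)\big)\,\psi(\|w-\pi(t)\|^2),\qquad H_X=J-\chi\,(J+t+3).$$

If each room $a\le X$ is selected independently with probability $\chi_a$, then $A$ is the expected largest selected index, with $0$ for an empty selection. So $A$ is multilinear and nondecreasing in the $\chi_a$.

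Each open room $a$ lies in its *zone*

$$Z_a=\{(t,w):\ a-s_0\le t\le a+2h_j,\ \ \|w^{\rm nar}-c_a^{\rm nar}(t)\|\le4r_j\}.$$

At most three zones of each level include a given time. Note that $c_a=\pi$ on $[a-s_0,a+3]$.

**Lemma 2.** For every choice of secrets and every multiple $X\ge h_0$ of $h_0$:

(a) $H_X$ is smooth, with
$$H_X(0)-\inf H_X\le CX,\quad\|\nabla H_X\|\le CX^{5/8},\quad\|\nabla^2H_X\|\le CX^{1/4},\quad\|\nabla^3H_X\|\le C.$$

(b) Outside $Z_{X+h_0}$, $\|\nabla H_X\|\ge c_0$ for a universal $c_0>0$.

(c) $H_X-H_{X-h_0}$ is $Ch_{j(X)+1}$-Lipschitz.

*Proof.* The gap bound follows from $H_X(0)=-3$, $J\ge|t|-2-2X$, and the vanishing of $\chi$ after time $X+h_0$.

*Inside the tube.* Put $z=w-\pi(t)$, and call $\{\|z\|\le2,\ t<X+h_0+3\}$ the tube. The change to coordinates $(t,z)$ and its inverse have bounded derivatives through order three. Near a tube point,

$$J=t-2a+B(t,z).\tag{5}$$

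For $t<3$, this holds with $a=0$ and $B=2\Phi(\|z\|-t)$. Otherwise let $a$ be the largest multiple of $h_0$ that is at most $t-3$. By Lemma 1, either $a=0$ or $\chi_a=1$ nearby. Hence $B=-2h_0b_{a+h_0}$ if room $a+h_0$ is open and $a+h_0\le X$, and $B=0$ if not. In the first case, $B$ is a function of $z$ divided by that room's age.

In all cases $1\le J+t+3\le C$. Rooms of age below $1/4$, and the singularity of $\|z\|$, lie in $\{\|z\|<1\}$ at times when $\chi=1$ there. So $H_X$ is smooth on the tube, with its first three derivatives bounded by $C$.

For $\|z\|\ge1$, each form of $B$ satisfies $|\partial_tB|\le4\,z\cdot\nabla_zB$. For $t\le X+h_0-s_0$, the function $\chi$ depends only on $z$, and

$$\partial_tH_X=1-2\chi+(1-\chi)\partial_tB,$$

$$z\cdot\nabla_zH_X=(1-\chi)\,z\cdot\nabla_zB+(J+t+3)\,|z\cdot\nabla\chi| .$$

It follows that $|1-2\chi|+|z\cdot\nabla\chi|\le C\|\nabla H_X\|$. The left side has a positive universal lower bound, since $\psi'\ne0$ where $\psi=1/2$. Tube points at later times lie in $Z_{X+h_0}$.

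*Outside the tube.* Here $H_X=J$ nearby. If the point is in no room $a\le X$, then $A=0$ nearby. Either $J=t$ nearby, or $\|w\|\ge2$ and the derivative of $J$ along $(1,w/\|w\|)$ is one. Both (a) and (b) hold at such points.

Otherwise let $a\le X$ be the latest room containing the point. Put $j=j(a)$, $s=t-a$ and $\varrho=\min(s,r_j)\ge1/4$. By Lemma 1, nearby we have $J=t-2A$ and $b_{a'}=1$ for all earlier open rooms. The derivative of $b_a$ vanishes along $(1,u)$, where

$$u^\iota=\dot c_a^\iota+(w^\iota-c_a^\iota)\,\dot\varrho_a^\iota/\varrho_a^\iota,\qquad\|u\|\le C .$$

All $\delta_{a'}$ are nonincreasing, so the derivative of $J$ in this direction is at least one. This proves (b).

To bound derivatives, choose an earlier index $a_*$ as follows.

- If $s<r_j/8$, let $i$ be the least integer $i\ge0$ with $s<r_i/8$, and take $a_*=a-h_i$.
- Otherwise take the largest multiple of $h_{j+1}$ below $a$.

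Either $a_*=0$ or $\chi_{a_*}=1$ nearby. Since $h_{i+1}=r_i^{8/3}$, we have $a-a_*\le\min(X,h_{j+1},C\varrho^{8/3})$.

Every earlier open room, of level $j'$, has $r_{j'}\ge\varrho$. This is clear for $j'\ge j$, and for $j'<j$ being open forces $s\le r_{j'}/4$. For $k\le3$, the $k$-th derivatives of their amplitudes $\delta_{a'}$ therefore sum to at most $C\varrho^{-k}$. The $k$-th derivatives of $c_a$ and $\varrho_a^\iota$ are at most $C\varrho^{1-k}$, so also $\|\nabla^k\chi_a\|\le C\varrho^{-k}$.

Locally, $A$ is a multilinear function of these quantities with range in $[a_*,a]$. Hence

$$\|\nabla^kA\|\le C(a-a_*)\varrho^{-k}\le C(a-a_*)^{1-3k/8},\qquad k=1,2,3.\tag{6}$$

This proves (a).

For (c), the difference vanishes outside room $X$ and the part of the tube with $X-s_0\le t\le X+h_0$. At these points $\|\nabla H_X\|\le Ch_{j(X)+1}$ by (5) and (6). The same bound holds for $H_{X-h_0}$: use (5) when $t<X+3$, and otherwise repeat the proof of (6) with $a=X$ and $\chi_X$ replaced by zero. $\square$

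Call a multiple $Y\ge0$ of $h_0$ *good* if it lies in no interval $[e-3s_i,e)$ with $i\ge1$ and $e$ a positive multiple of $h_i$. Put $\varepsilon_j=h_j^{-m/10}$.

**Lemma 3.**

(a) For a fixed point $x$ and $a>X$, $\Pr(x\in Z_a\mid V_X)\le\varepsilon_{j(a)}$.

(b) Let $e$ be a positive multiple of $h_i$, and let $e-h_0\le Y\le X$. If $H_X(x)\ne H_Y(x)$, then $x\in Z_a$ for some $a\in[e,X+h_0]$ of level at least $i$.

(c) Let $Y$ be good and $X\in\{Y,Y+h_0\}$. Then $V_X$ determines all rooms and zones with $a\le X$. Together with $v_{0,X+h_0}$, it determines $\pi$ up to time $X+h_0$.

(d) At least $n/(2h_0)$ times in $[0,n]$ are good.

*Proof.* (a) The narrow register of $c_a(t)$ is $v_{j,a}$ plus a vector independent of it. A ball of radius $4r_j$ contains at most a fraction $(4r_j/R_j)^{m-1}\le\varepsilon_j$ of the sphere, by monotonicity of surface area for convex bodies.

(b) One possibility is that $\|w-\pi(t)\|\le2$ and $e-s_0\le t\le X+h_0-s_0+1$. Take the largest multiple $a$ of $h_i$ with $a-s_0\le t$. Either $c_a(t)=\pi(t)$ or room $a$ is open, and Lemma 1 gives $x\in Z_a$.

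The other possibility is that $x$ lies in an open room $a'\in[e,X]$. Take the largest multiple $a$ of $h_i$ with $a\le a'$. If $a<a'$, then $j(a')<i$ and $a'+h_{j(a')}\le a+h_i$. So room $a$ is open, and it contains $x$ by nesting.

(c) Any further secret that entered would be some $v_{i,e}$ with $i\ge1$ and $e>X$, whose move starts before time $X+2h_{i-1}$. Then $e-2s_i<Y+3h_{i-1}\le Y+s_i$, which contradicts goodness.

(d) At most $2n/h_i$ excluded intervals of level $i$ meet $[0,n]$. Each contains at most $4s_i/h_0$ multiples of $h_0$, and $8\sum_is_i/h_i\le1/2$. $\square$

**Scaling.** Set $\lambda=2\epsilon/c_0$, $\ell=\sqrt{C\lambda/L_3}$ and $F(x)=\lambda\ell H_n(x/\ell)$. Here $n$ is the largest multiple of $h_0$ with $Cn\lambda\ell\le\Delta$. For small $\epsilon$,

$$n\asymp\Delta\sqrt{L_3}\,\epsilon^{-3/2}.\tag{7}$$

By Lemma 2, the gap is at most $\Delta$ and $\|\nabla^3F\|\le L_3$. Moreover $\|\nabla F\|=O(\epsilon^{1/16})$ and $\|\nabla^2F\|=O(\epsilon^{1/8})$, with constants depending only on $\Delta$ and $L_3$. These are below $G$ and $L$ when $\epsilon\le\epsilon_0$.

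We now work in the coordinates of $H_n$. By Markov's inequality and Lemma 2(b), the protocol of Theorem 2 outputs a point of $Z_{n+h_0}$ with probability at least $3/4$. Fix its coins so that this remains true over the secrets and the noise.

### A.6 Proof of Theorem 2(a)

Assume $\sigma>0$. Give every node the oracle

$$H_n(x)+\xi_0+\langle\xi,x\rangle,\qquad\xi\sim\mathcal N(0,\nu^2I),\quad\nu^2=\frac{\sigma^2}{\lambda^2d},$$

with an independent $\xi_0\sim\mathcal N(0,\nu_0^2)$ specified below. The noise is affine, so the scaled instance satisfies all the hypotheses. List the $NT$ query pairs sequentially. For a pair $x,x'$, write $\Lambda(g)=|g(x)-g(x')|/\|x-x'\|$, with $\Lambda(g)=0$ if $x=x'$.

**A reference objective.** For a good $Y\le n$, let $v=v_{0,Y+h_0}$ and $\tilde v=v+\zeta$. Here $\zeta$ is uniform in the ball of radius $R_0$ and independent of the whole experiment. Comparing differential entropies gives $I(v;\tilde v)\le m\log2$.

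By Lemma 3(c) and (5), given $V_Y$, the function $H_Y$ depends on $v$ only at times in $[Y+h_0-2s_0,\,Y+h_0-s_0+1]$. It does so through the term

$$-\kappa(t)\,\psi\big(\|z\|^2-2\vartheta(t)\langle z,v\rangle+\vartheta(t)^2R_0^2\big).$$

Here $v$ is placed in its register, $\vartheta$ is its interpolation weight, and $z=w-\pi(t)+\vartheta v$ does not depend on $v$. The function $\kappa$ is deterministic, and it is bounded along with its derivative.

Define $\tilde H_Y$ by replacing $v$ with $\tilde v$ in this term. It is determined by $(V_Y,\tilde v)$. Both versions of the term vanish for $\|z\|>5R_0$. Elsewhere, for a unit vector $u$,

$$|\partial_u(H_Y-\tilde H_Y)|\le C\big(|\langle z,\zeta\rangle|+|\langle\partial_uz,\zeta\rangle|\big).$$

The mean square over $\zeta$ is at most $C/m$. Integrate along the segment from $x$ to $x'$ and apply Jensen's inequality. At most two values of $Y$ have an endpoint in their time interval, so

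$$\sum_Y\mathbb E_\zeta\,\Lambda(H_Y-\tilde H_Y)^2\le C/m.\tag{8}$$

Let $K_Y$ be the Kullback–Leibler divergence between the laws of an answer pair under $H_n$ and under $\tilde H_Y$. With $g=H_n-\tilde H_Y$,

$$K_Y=\frac12\sup_{\beta,\beta'}\frac{(\beta g(x)+\beta'g(x'))^2}{\nu_0^2(\beta+\beta')^2+\nu^2\|\beta x+\beta'x'\|^2}.$$

For some $B_0=O(n)$, the function $g$ is bounded by $B_0$ and vanishes outside the ball of radius $B_0$. If $K_Y\ne0$, we may assume $\|x\|\le B_0$. From $\beta'(x'-x)=\beta x+\beta'x'-(\beta+\beta')x$ we get

$$|\beta g(x)+\beta'g(x')|\le B_0(1+\Lambda(g))\,|\beta+\beta'|+\Lambda(g)\,\|\beta x+\beta'x'\| .$$

Take $\nu_0^2=B_0^2\nu^2nm$. Cauchy–Schwarz gives

$$K_Y\le\nu^{-2}\Big(2\Lambda(H_n-\tilde H_Y)^2+\frac1{nm}\Big).\tag{9}$$

**A progress monitor.** We introduce a monitor that does not affect the protocol. It keeps a good time $X$, initially $0$. Its record contains $V_X$, all oracle answers so far, and the outcomes of its own tests.

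Before a query pair is answered, the monitor looks for a point $x$ of the pair and an index $a\in(X,n+h_0]$ with

$$p:=\Pr(x\in Z_a\mid\text{record})\ge\sqrt{\varepsilon_{j(a)}} .$$

It takes the first such choice and tests whether $x\in Z_a$. On success, it advances $X$ to the first good time at or after $a$ and records $V_X$. It repeats until no choice remains; no choice can occur twice. It treats the final output in the same way.

The output lies in $Z_{n+h_0}$ with probability at least $3/4$. So the monitor ends with $X>n$ with probability at least $3/4-\sqrt{\varepsilon_0}\ge1/2$.

**Information supplied by one pair.** Consider a pair after its tests. Let $j$ be the highest level of a zone $Z_a$, with $X<a\le n+h_0$, containing either point. If there is none, Lemma 3(b) gives $H_n=H_Y$ at both points for all $Y\in[X,n]$.

Otherwise let $e$ be the first multiple of $h_{j+1}$ above $X$, and put $n'=\min(n,e-h_0)$. By Lemma 3(b), $H_n=H_Y$ at both points for $Y\in[n',n]$. All rooms with indices in $(X,n']$ have level at most $j$. So Lemma 2(c) gives $\Lambda(H_n-H_Y)\le Ch_{j+1}^2$ for the at most $h_{j+1}$ remaining values $Y\ge X$. Therefore

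$$\sum_{X\le Y\le n}\Lambda(H_n-H_Y)^2\le Ch_{j+1}^5=Ch_j^{10}.$$

Given the record, level $j$ occurs with probability at most $6\sqrt{\varepsilon_j}$. Since $m\ge400$, we have $\sum_jh_j^{10-m/20}\le C/m$. Combining this with (8) and (9), each pair satisfies

$$\mathbb E\sum_{Y\le n\ \text{good}}\mathbf 1\{X\le Y\}\,K_Y\le\frac C{m\nu^2}.\tag{10}$$

**Information needed to pass a good time.** Fix a good $Y\le n$, and let $V$ denote all secrets. Let $\mathcal T$ list the answers and test outcomes through the first successful test with $a>Y$, or through the end if there is none. Let $\mathcal S$ be the event that this success occurs, and let $j_*$ be its level. Then $\Pr(\mathcal S)\ge1/2$.

Before this success, $X\le Y$. Thus $V_Y$ and a prefix of $\mathcal T$ determine the monitor's record and the type of the next entry.

On $\mathcal S$, the posterior of $V$ is supported on an event whose probability given $V_Y$ is at most $\varepsilon_{j_*}$, by Lemma 3(a). Hence

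$$\mathbb E\big[\mathbf 1_{\mathcal S}\log(1/\varepsilon_{j_*})\big]\le I(V;\mathcal T\mid V_Y)\le m\log2+I(V;\mathcal T\mid V_Y,\tilde v).$$

Apply the chain rule to the last term. There are three kinds of entries.

- A test with $a\le Y$ contributes zero, by Lemma 3(c).
- A test with $a>Y$ contributes at most the expected binary entropy of $p$, because further conditioning reduces entropy. This entropy is at most $p(1+\log(1/p))\le p(1+\frac12\log(1/\varepsilon_{j(a)}))$. The list stops at the first success, so these contributions total at most $\mathbb E[\mathbf 1_{\mathcal S}(1+\frac12\log(1/\varepsilon_{j_*}))]$.
- An answer pair contributes at most the expected $K_Y$, because its law under $\tilde H_Y$ is determined by the conditioning.

Rearranging gives, for large $h_0$,

$$\sum_{\text{pairs}}\mathbb E\big[\mathbf 1\{X\le Y\}K_Y\big]\ge\frac12\Big(\frac m{20}\log h_0-1\Big)-m\log2\ge m .$$

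Sum over good $Y\le n$, and apply Lemma 3(d) and (10):

$$\frac{nm}{2h_0}\le\frac{CNT}{m\nu^2}.$$

Thus $NT\ge cnd\sigma^2/\epsilon^2$, and (7) completes the proof. $\square$

### A.7 Proof of Theorem 2(b)

Assume $D_\circ\ge1$, and let $S_0,S_1$ be sets attaining it. Put $S(a)=S_{(a/h_0)\bmod2}$. Fix a smooth $\tau:\mathbb R\to[0,1]$ that equals one on $[-2s_0,1-s_0]$ and is supported in $[-2s_0-1,2-s_0]$. Define $H_{i,X}$ like $H_X$, but multiply $\chi$ by

$$1+\sum_a\tau(t-a)\Big(\frac N{|S(a)|}\mathbf 1\{i\in S(a)\}-1\Big).$$

Node $i$ receives exact values of $H_{i,n}$. These functions average to $H_n$. The multiplier and its derivatives are bounded, and it differs from one only at times when $B=0$ in (5). So the derivative bounds of Lemma 2(a) hold for each $H_{i,n}$. The proof of Lemma 3(b) applies unchanged.

Let $Y$ be good and $X\in\{Y,Y+h_0\}$. If $i\notin S(X+h_0)$, the multiplier deletes the only term of $H_{i,X}$ that involves $v_{0,X+h_0}$. By Lemma 3(c), $H_{i,X}$ is then determined by $V_X$.

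Assign an epoch of $D_\circ$ rounds to each good $Y\le n-h_0$, in increasing order. Suppose these epochs cover all $T$ rounds, and consider a modified run. In round $k$ of the epoch for $Y$, nodes at distance less than $k$ from $S(Y+h_0)$ are answered by $H_{i,Y+h_0}$. All other nodes are answered by $H_{i,Y}$.

The first group never meets $S(Y+2h_0)$, so the entire run through this epoch is determined by $V_{Y+h_0}$. Messages cross one edge per round. By induction, the round-$k$ queries and answers of the second group are determined by $V_Y$.

Hence every query answered by $H_{i,X}$ is determined by $V_X$. By Lemma 3(a,b), its answer differs from that of $H_{i,n}$ with probability at most $3\sum_j\varepsilon_j\le6\varepsilon_0$. The modified output is determined by $V_n$, so it lies in $Z_{n+h_0}$ with probability at most $\varepsilon_0$.

The true and modified runs coincide until the first differing answer. The true output therefore lies in $Z_{n+h_0}$ with probability at most $(12NT+1)\varepsilon_0$. This is below $3/4$ when $d\ge C\log(2NT)$, a contradiction. So $T\ge cnD_\circ$ by Lemma 3(d), and (7) gives the claim. $\square$
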